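\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{DPOT over restricted networks: sharp error exponents\\ $1/2$ and $2/3$ for population losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
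\maketitle

\noindent{\bf Abstract.}
The DPOT method of Li, Wang and Wang learns the quadratic optimal transport map $\bar T$ by minimizing $\lambda\|T-\Id\|_{L^2(\mu)}+W_2(T_\sharp\mu,\nu)$ over a class of networks. We determine how the error of a global minimizer of this population loss depends on the distance $\delta$ from $\bar T$ to the class. If the Brenier potential is smooth and strongly convex, and the class is closed under rescaling of $T-\Id$, then DPOT with fixed $\lambda$ has error $O(\delta^{1/2})$, while a parameter-free function of the same two terms has error $O(\delta^{2/3})$. Our main result is that, in dimension $n\ge2$, neither exponent can be improved for \emph{any} class that has polynomial covering numbers and contains the affine maps. There are densities on two balls, of any prescribed finite smoothness, for which DPOT has error $\gtrsim\delta^{1/2}$. There are others for which every continuous increasing function of the two terms has error $\gtrsim\delta^{2/3}$. For ReLU networks with $p$ parameters and depth $\log^2p$, each lower bound holds for one fixed pair of densities and all large $p$, up to a factor $p^{o(1)}$.

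\section{Introduction}\label{sec:intro}
Learning an optimal transport (OT) map with a neural network raises two separate questions. The network must be able to represent the map accurately, and the loss must select an accurate representative. This paper is about the second question.

Let $\mu,\nu$ be absolutely continuous probability measures on $\R^n$ with finite second moments. For a map $T$, put
\begin{equation}\label{eq:AD}
A(T)=\|T-\Id\|_{L^2(\mu)},\qquad D(T)=W_2(T_\sharp\mu,\nu).
\end{equation}
The Monge problem asks for the minimum of $A$ subject to $D=0$. Its unique solution $\bar T$ is the gradient of a convex function \cite{Brenier}. Li, Wang and Wang \cite{DPOT} proposed to compute $\bar T$ by minimizing the DPOT loss
\begin{equation}\label{eq:DPOT}
P_\lambda(T)=\lambda A(T)+D(T),\qquad 0<\lambda<1 .
\end{equation}
They prove that $\bar T$ is the only minimizer among all maps \cite[Theorem 3.1]{DPOT}. Under regularity assumptions, they also show that a map with optimality gap $\epsilon$ is within $O(\sqrt\epsilon)$ of $\bar T$ \cite[Theorem 3.6]{DPOT}. A main attraction of the method is that the network needs no convexity structure.

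In practice the loss is minimized over a class $\cT$ with approximation error
\begin{equation}\label{eq:delta}
\delta=\delta(\cT)=\inf_{T\in\cT}\|T-\bar T\|_{L^2(\mu)} .
\end{equation}
The minimizer has gap $O(\delta)$, so the square-root estimate suggests an error $O(\sqrt\delta)$, where one would hope for $O(\delta)$. Sharpness of that estimate would not settle the matter. It would say that some map with a small gap is inaccurate, but not that the loss prefers this map to the accurate ones.

Three lines of earlier work bear on the question.

\noindent\textsl{Stability of OT maps.}
Square-root bounds in terms of excess cost are due to Gigli \cite{Gigli}, and Li and Nochetto \cite{LN} extended them to plans with perturbed marginals. For candidates that are gradients of convex functions, Manole, Balakrishnan, Niles-Weed and Wasserman \cite[Theorem 6]{MBNW} obtain a bound linear in $D$.

\noindent\textsl{OT solvers over restricted classes.}
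For solvers based on dual potentials, errors have been bounded through duality gaps \cite{Makkuva} and through approximation errors \cite{DNP,Tarasov}. Among primal methods, Gonz\'alez-Sanz, De Lara, B\'ethune and Loubes \cite{GS} prove consistency, without a rate, for Lipschitz networks trained with the transport cost and a $W_1$-type penalty. Uscidda and Cuturi \cite{UC} replace the transport cost by the Monge gap, at the price of a second OT problem.

\noindent\textsl{Lower bounds.}
The minimax bounds of H\"utter and Rigollet \cite{HR} concern the number of samples. Balakrishnan \cite{Bal} shows that a non-optimal transport can be statistically easier to learn than $\bar T$, but not in the stable regime. Our examples lie in the stable regime and involve no sampling. We know of no earlier lower bound on the accuracy lost by minimizing \eqref{eq:DPOT} over a class.

\medskip
\textbf{In this paper,} we find the sharp exponent of $\delta$ for DPOT and for the best loss built from the same two terms. The upper bounds assume a smooth, strongly convex Brenier potential and a class closed under rescaling of $T-\Id$. The lower bounds assume $n\ge2$ and a class with polynomial covering numbers that contains the affine maps. All results concern global minimization of population losses.

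First, the square root is really lost, whichever such class is used. For densities of any prescribed finite smoothness on two unit balls, DPOT can have error $\gtrsim\sqrt\delta$ although a translation has error $O(\delta)$. The lower bound matches the leading term of the upper bound, including its dependence on $\lambda$ (Theorems \ref{thm:upper}(i) and \ref{thm:lower}(i)).

Second, the exponent can be raised to $2/3$ and no further. The loss $(A+D)^2+D^2$ has no parameter, keeps the min-min structure of DPOT, and has error $O(\delta^{2/3})$. On suitable pairs, every map of the class with error below $c\,\delta^{2/3}$ is beaten in \emph{both} $A$ and $D$ by an affine map. Hence no choice of weights or powers does better, even one made with knowledge of $\mu$ and $\nu$ (Theorems \ref{thm:upper}(ii) and \ref{thm:lower}(ii)).

Third, the bad pair need not change with the size of the network (Theorem \ref{thm:fixed}). For example, let $0<s\le1$ and consider ReLU networks with $p$ parameters and depth $\log^2p$. There is one pair of $C^s$ densities for which the approximation error is $p^{-(1+s)/n+o(1)}$, while the DPOT error is $p^{-(1+s)/(2n)+o(1)}$ for every fixed $\lambda$.

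\medskip
In the examples, the source carries a faint random texture, and the target carries a slightly rotated copy of it. The OT map converts one texture into the other by tiny local displacements, which the class is too small to represent. A rotation achieves almost the same conversion, and its extra cost is only quadratic in the angle. The effect resembles locking in finite element methods \cite{BS}.

Section \ref{sec:prelim} collects definitions and stability estimates. Section \ref{sec:bounds} proves the upper bounds and a criterion for failure. Section \ref{sec:examples} constructs the examples and proves the lower bounds, and Section \ref{sec:conclusion} lists what remains open. The probabilistic step is proved in Appendix \ref{app:proofs}, and Appendix \ref{app:networks} checks the hypotheses for concrete classes.

\paragraph{General notations}
We use the cost $|x-y|^2$. The factor $\frac12$ in \cite{DPOT} only multiplies \eqref{eq:DPOT} by a constant. We write $\|\cdot\|$ for the norm of $L^2(\mu)$, $W=W_2(\mu,\nu)$, $B$ for the closed unit ball and $e_1$ for the first basis vector. The H\"older norm $\|\cdot\|_{C^s}$ dominates the Euclidean norms of all derivatives of order at most $s$. Positive constants $c,C$ may change from line to line and depend only on $n$ unless stated otherwise.

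\section{Preliminaries}\label{sec:prelim}
Let $E(T)=A(T)+D(T)-W$, which is nonnegative by the triangle inequality. Then
\begin{equation}\label{eq:gap}
P_\lambda(T)-\lambda W=\lambda E(T)+(1-\lambda)D(T).
\end{equation}
In the notation of \cite{DPOT}, the two terms on the right are $\epsilon_2+\epsilon_3$ and $\epsilon_1$, up to normalization. We shall often use that $D(T)\le\|T-U\|$ whenever $U_\sharp\mu=\nu$.

\begin{assumption}\label{ass:reg}
We have $\mu\ne\nu$, and $\bar T=\nabla\psi$ for some $\psi\in C^2(\R^n)$ with $L^{-1}I\preceq\nabla^2\psi\preceq LI$.
\end{assumption}

Under this assumption, the function $G(x,y)=2(\psi(x)+\psi^*(y)-x\cdot y)$ satisfies, by Taylor's formula in each variable,
\begin{equation}\label{eq:G}
L^{-1}\max\{|y-\bar T(x)|^2,\ |x-\bar T^{-1}(y)|^2\}\le G(x,y)\le L|y-\bar T(x)|^2 .
\end{equation}
The difference $G(x,y)-|x-y|^2$ is a function of $x$ plus a function of $y$. Hence every coupling $(X,Y)$ of $\mu$ and $\nu$ satisfies
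\begin{equation}\label{eq:excess}
\E|X-Y|^2-W^2=\E\,G(X,Y).
\end{equation}
Let $\nu_t=(t\,\Id+(1-t)\bar T)_\sharp\mu$ be the geodesic from $\nu_0=\nu$ to $\nu_1=\mu$. The first estimate below comes from the gluing argument of \cite{Gigli,LN}. The second says that near-equality in the triangle inequality forces $T_\sharp\mu$ close to the geodesic.

\begin{lemma}\label{lem:stab}
Under Assumption \ref{ass:reg}, let $T\in L^2(\mu)$, write $A,D,E$ for their values at $T$, and put $t=D/(A+D)$. Then
\begin{align}
\|T-\bar T\|&\le D+\sqrt{L\,((A+D)^2-W^2)},\label{eq:stab1}\\
W_2^2(T_\sharp\mu,\nu_t)&\le 2(1+L)\,DE.\label{eq:stab2}
\end{align}
\end{lemma}
\begin{proof}
Let $X\sim\mu$ and $Z=T(X)$, and let $Y\sim\nu$ be optimally coupled with $Z$. Put $X'=\bar T^{-1}(Y)$ and $\mathcal E=(A+D)^2-W^2$. Since $W^2\le\E|X-Y|^2\le(A+D)^2$, \eqref{eq:G} and \eqref{eq:excess} give
\[
\E|Y-\bar T(X)|^2\le L\mathcal E,\qquad \E|X-X'|^2\le L\mathcal E .
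\]
The first inequality proves \eqref{eq:stab1}. Next, $tA^2+(1-t)D^2=t(1-t)(A+D)^2$, so
\[
\E|Z-tX-(1-t)Y|^2=tA^2+(1-t)D^2-t(1-t)\E|X-Y|^2\le t(1-t)\mathcal E .
\]
The law of $tX'+(1-t)Y$ is $\nu_t$. Therefore
\[
W_2(T_\sharp\mu,\nu_t)\le\sqrt{t(1-t)\mathcal E}+t\sqrt{L\mathcal E}\le\sqrt{(1+L)\,t\,\mathcal E}.
\]
Finally, $t\mathcal E=DE\,(A+D+W)/(A+D)\le2DE$.
\end{proof}

We next describe the classes, losses and data that we consider.

\begin{definition}\label{def:class}
The \emph{ray} of a map $Q$ is $\{\Id+\beta(Q-\Id):\beta\ge0\}$. A nonempty class $\cT$ is a \emph{cone} if it contains the ray of each of its elements.

Let $\Pi$ be the nearest-point projection onto $[-2,2]^n$. A class $\cT\subset L^2(B;\R^n)$ has \emph{capacity at most $p$}, where $p\ge2$, if for every $\varepsilon\in(0,\frac12]$ the set $\{\Pi\circ T:T\in\cT\}$ can be covered by at most $\varepsilon^{-p}$ balls of radius $\varepsilon$ in $L^1(B;\R^n)$.
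\end{definition}

The maps $\Id+u$, where $u$ is a network with a linear output layer, form a cone. ReLU networks of a given size have finite capacity even when their weights are unbounded (Appendix \ref{app:networks}).

\begin{definition}\label{def:loss}
A \emph{monotone loss} is a functional $F(A(T),D(T))$, where $F$ is continuous on $[0,\infty)^2$ and $F(A',D')<F(A,D)$ whenever $A'<A$ and $D'<D$.

A \emph{limiting error} of a loss over $\cT$ is a limit point of $\|T_k-\bar T\|$ along a minimizing sequence $(T_k)$ in $\cT$. In particular, the error of any minimizer is a limiting error.
\end{definition}

\begin{definition}\label{def:data}
For $s>0$, let $\cG_s$ be the set of pairs of probability measures of the form
\begin{equation}\label{eq:data}
\mu=|B|^{-1}f\ud x\ \text{ on }B,\qquad \nu=\bar T_\sharp\mu,\qquad \bar T=\Id+e_1+w,
\end{equation}
where $w$ is a gradient, $f-1$ and $w$ are supported in the interior of $B$, $\|f-1\|_{C^s}\le\frac12$ and $\|w\|_{C^{s+1}}\le\frac12$.
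\end{definition}

For such a pair, $\bar T$ is the OT map, Assumption \ref{ass:reg} holds with $L=2$, and $\frac12\le W\le\frac32$. The supports are $B$ and $B+e_1$. On them, both densities are bounded below and bounded in $C^s$, by constants depending only on $n$ and $s$.

\section{Error bounds over a restricted class}\label{sec:bounds}
Section \ref{sec:objective} introduces a modified loss, and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:criterion} reduces the lower bounds to two conditions on the data.

\subsection{A modified objective and its consistency}\label{sec:objective}
Consider the monotone loss
\begin{equation}\label{eq:star}
P_\star(T)=\big(A(T)+D(T)\big)^2+D(T)^2 .
\end{equation}
Its first term is the square of DPOT at the excluded value $\lambda=1$, which is minimal along the whole geodesic. Its second term selects the endpoint. Indeed, $P_\star\ge W^2$, with equality exactly when $D=0$ and $A=W$, that is, when $T=\bar T$. Since $P_\star$ increases with $D$, minimizing it is a joint minimization over the map and a single transport plan, as in \cite{DPOT}.

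\subsection{Convergence bound}\label{sec:upper}
The gain over DPOT comes from competitors that stop short of the target on purpose.

\begin{lemma}\label{lem:ray}
Let $\mu\neq\nu$, $U_\sharp\mu=\nu$ and $\|Q-U\|\le d$. For every $\tau\in[0,A(U)]$, the ray of $Q$ contains a map $T$ with
\begin{equation}\label{eq:ray}
A(T)\le A(U)-\tau,\qquad D(T)\le\sqrt{\tau^2+d^2}.
\end{equation}
For every $\lambda\in(0,1)$, it also contains a map with $P_\lambda\le\lambda A(U)+\sqrt{1-\lambda^2}\,d$.
\end{lemma}
\begin{proof}
Let $Q_0$ be the point of the ray closest to $U$. Then $\|Q_0-U\|\le d$, and $Q_0-U$ is orthogonal to $Q_0-\Id$. In particular $A(Q_0)\le A(U)$. The map $T=Q_0+\frac{\tau}{A(U)}(\Id-Q_0)$ satisfies \eqref{eq:ray}.

For the last claim take $\tau=\lambda d/\sqrt{1-\lambda^2}$. If this exceeds $A(U)$, use $\Id$ instead: then $P_\lambda(\Id)=W\le\lambda A(U)+(1-\lambda)\tau$, and $(1-\lambda)\tau\le\sqrt{1-\lambda^2}\,d$.
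\end{proof}

From now on, write $\Lambda=\sqrt{1-\lambda^2}/\lambda$.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass:reg} hold, and let $\cT\subset L^2(\mu)$ be a cone with approximation error $\delta$.
\begin{enumerate}[label=(\roman*)]
\item Every limiting error of $P_\lambda$ over $\cT$ is at most
\[
\sqrt{2LW\Lambda\delta}+\Big(\sqrt L\,\Lambda+\sqrt{\tfrac{1+\lambda}{1-\lambda}}\Big)\delta .
\]
\item Every limiting error of $P_\star$ over $\cT$ is at most $2\sqrt{1+L}\;W^{1/3}\delta^{2/3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts we apply Lemma \ref{lem:ray} with $U=\bar T$ and let $d\downarrow\delta$.

(i) The infimum of \eqref{eq:gap} over $\cT$ is at most $\sqrt{1-\lambda^2}\,\delta$. Along a minimizing sequence, therefore, $\limsup E\le\Lambda\delta$ and $\limsup D\le\sqrt{(1+\lambda)/(1-\lambda)}\,\delta$. Insert these bounds in \eqref{eq:stab1}, using $(A+D)^2-W^2=2WE+E^2$.

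(ii) Since $\Id\in\cT$, we have $\delta\le W$, so $\tau=W^{1/3}\delta^{2/3}$ lies in $[\delta,W]$. From $\tau^3=W\delta^2$ we get $\sqrt{\tau^2+\delta^2}\le\tau+\tau^2/(2W)$. Thus \eqref{eq:ray} gives
\[
\inf_{\cT}P_\star-W^2\le\Big(W+\frac{\tau^2}{2W}\Big)^2-W^2+2\tau^2\le4\tau^2 .
\]
By \eqref{eq:stab1} and the Cauchy--Schwarz inequality, $\|T-\bar T\|^2\le(1+L)(P_\star(T)-W^2)$.
\end{proof}

\begin{remark}
For small $\delta>0$, part (i) also gives $O(\delta^{2/3})$ if $1-\lambda=(\delta/W)^{2/3}$, but this choice requires knowing $\delta$. In both cases one balances a bias $\tau$ against an error $\delta\sqrt{W/\tau}$. The same balance produces the classical rate $\delta^{2/3}$ of Tikhonov regularization \cite{Groetsch}.
\end{remark}

For comparison, we record two ways to reach exponent $1$. Both use information beyond $A$ and $D$, and both follow from the argument of \cite[Theorem 6]{MBNW}. Let $\cM(T)=A(T)^2-W_2^2(\mu,T_\sharp\mu)$ be the Monge gap of \cite{UC}.

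\begin{proposition}\label{prop:linear}
Let Assumption \ref{ass:reg} hold and let $\cT\subset L^2(\mu)$. Every limiting error of $\cM+D^2$ over $\cT$ is at most $L\sqrt{1+L}\,\delta$. If $\cT$ consists of gradients of convex functions, every limiting error of $P_\lambda$ is at most $L\frac{1+\lambda}{1-\lambda}\delta$.
\end{proposition}
\begin{proof}
As in \eqref{eq:excess}, $\cM(T)=\int G(x,T(x))\ud\mu-\min_\pi\int G\ud\pi$, where $\pi$ couples $\mu$ and $T_\sharp\mu$. By \eqref{eq:G} the minimum lies in $[0,LD^2]$. Hence
\[
\|T-\bar T\|^2\le L\cM+L^2D^2,\qquad \cM+D^2\le(1+L)\|T-\bar T\|^2 ,
\]
which proves the first claim. In the second case $\cM=0$. Since $P_\lambda$ is $(1+\lambda)$-Lipschitz, \eqref{eq:gap} gives $\limsup\,(1-\lambda)D\le(1+\lambda)\delta$ along a minimizing sequence.
\end{proof}

\subsection{A criterion for failure}\label{sec:criterion}
Fix a pair in $\cG_s$, a class $\cT$, and numbers $\rho\in(0,\frac12]$ and $\theta,b>0$. The first condition says that the accurate maps of the class cannot fit the geodesic. The second says that the class can fit some transport map, not necessarily the optimal one.
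\begin{enumerate}[label=(H\arabic*),leftmargin=3em]
\item If $T\in\cT$ and $\|T-\bar T\|\le\rho$, then $W_2(T_\sharp\mu,\nu_t)\ge\theta$ for all $t\in[0,2\rho]$.
\item There are maps $U,Q$ such that $U_\sharp\mu=\nu$, $\|U-\bar T\|\le b$, $\|Q-U\|\le\theta/10$, and the ray of $Q$ lies in $\cT$.
\end{enumerate}
Note that (H1) with $t=0$ implies $\delta(\cT)\ge\min\{\rho,\theta\}$.

\begin{proposition}\label{prop:criterion}
Assume (H1) and (H2).
\begin{enumerate}[label=(\roman*)]
\item If $10b^2\le\Lambda\theta$, every limiting error of $P_\lambda$ over $\cT$ is at least $\rho$.
\item If $48b^2\rho\le\theta^2$, then for every $T\in\cT$ with $\|T-\bar T\|\le\rho$ there is a map $T'$ on the ray of $Q$ with
\[
A(T')\le A(T)-\frac{\theta^2}{24\rho},\qquad D(T')\le D(T)-\frac{\theta^2}{24\rho}.
\]
Consequently, every limiting error of every monotone loss over $\cT$ is at least $\rho$.
\end{enumerate}
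\end{proposition}
\begin{proof}
By \eqref{eq:G} and \eqref{eq:excess}, $A(U)^2-W^2\le2b^2$. Since $W\ge\frac12$, this gives $W\le A(U)\le W+2b^2$.

Let $T\in\cT$ with $\|T-\bar T\|\le\rho$, and write $A,D,E$ for the values at $T$. Then $D\le\rho$ and $D/(A+D)\le D/W\le2\rho$. By (H1) and \eqref{eq:stab2},
\begin{equation}\label{eq:product}
D\ge\theta,\qquad DE\ge\theta^2/6 .
\end{equation}

(i) The gap \eqref{eq:gap} of $T$ is at least $(1-\lambda)\theta$, and also at least $2\theta\sqrt{\lambda(1-\lambda)/6}$. Using the first bound for $\lambda\le\frac12$ and the second for $\lambda\ge\frac12$, it is at least $0.4\sqrt{1-\lambda^2}\,\theta$. By Lemma \ref{lem:ray}, the ray of $Q$ contains a map with gap at most
\[
2\lambda b^2+0.1\sqrt{1-\lambda^2}\,\theta\le0.3\sqrt{1-\lambda^2}\,\theta .
\]
So a minimizing sequence has only finitely many terms within distance $\rho$ of $\bar T$.

(ii) Put $\alpha=\theta^2/(6D)$. By \eqref{eq:product},
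\[
8b^2\le\frac{\theta^2}{6\rho}\le\alpha\le\min\{E,\,D/6\}.
\]
Apply Lemma \ref{lem:ray} with $\tau=D-\alpha/2$, which is allowed because $\tau\le\rho\le A(U)$. Since $A=W-D+E$, the resulting map $T'$ satisfies
\begin{align*}
A(T')&\le W+2b^2-D+\alpha/2\le A-\alpha/4,\\
D(T')^2&\le(D-\alpha/2)^2+0.06\,D\alpha\le(D-\alpha/4)^2 .
\end{align*}
This proves the first claim. Let $\alpha_0=\theta^2/(48\rho)$. The pairs $(A,D)$ under consideration lie in a compact subset of $[2\alpha_0,\infty)^2$. On that set $F(A,D)-F(A-\alpha_0,D-\alpha_0)$ has a positive minimum, and $T'$ improves the loss by at least this amount. We conclude as in (i).
\end{proof}

\section{Synthetic examples and lower bounds}\label{sec:examples}
Throughout this section $n\ge2$. Section \ref{sec:texture} constructs the random data. Section \ref{sec:oneclass} treats a given class, and Section \ref{sec:allsizes} treats a sequence of classes with one pair.

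\subsection{Mapping a texture to its rotated copy}\label{sec:texture}
Fix a nonzero, smooth, radial function $\chi$ supported in the interior of $B$, and put $\varphi=\Delta\chi$. A \emph{block} has a scale $h\in(0,\frac1{40}]$, an angle $a\in(0,1]$ and a contrast $\eta\in(0,\eta_0]$, where $\eta_0$ is a small constant. Its displacement size is
\[
\sigma=\eta\min\{a,h\}.
\]
Let $R$ be the rotation by $a$ in the first two coordinates. Let $z_1,\dots,z_m$ be a maximal $30h$-separated subset of the ball $B(e_1/2,1/8)$. Then $m\asymp h^{-n}$ and
\begin{equation}\label{eq:shift}
a/3\le|Rz_i-z_i|\le a .
\end{equation}
Put $\chi_i=\chi((\cdot-z_i)/h)$ and $\tilde\chi_i=\chi((\cdot-Rz_i)/h)$, and define $\varphi_i,\tilde\varphi_i$ from $\varphi$ in the same way. With independent uniform signs $\xi_i$, set
\begin{equation}\label{eq:block}
g=\eta\sum_i\xi_i\varphi_i,\qquad \tilde g=\eta\sum_i\xi_i\tilde\varphi_i,\qquad v=\eta h^2\sum_i\xi_i\nabla(\chi_i-\tilde\chi_i).
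\end{equation}
These functions are supported in $B(0,3/4)$. We have $\int g=0$ and $\operatorname{div}v=g-\tilde g$. Since $\chi$ is radial, $\tilde g=g\circ R^{-1}$. At any point at most two terms of the sum defining $v$ are nonzero, so \eqref{eq:shift} gives
\begin{equation}\label{eq:derivs}
\|\nabla^kg\|_\infty\le C_k\,\eta h^{-k},\qquad\|\nabla^kv\|_\infty\le C_k\,\sigma h^{-k},\qquad k\ge0 .
\end{equation}
In particular $\|\nabla v\|_\infty\le C\eta$. For small $\eta_0$, each map $\Id+\beta v$ with $0\le\beta\le1$ is therefore a diffeomorphism of $B$. The next lemma shows that $\Id+v$ and $R$ have almost the same effect on the density $1+g$.

\begin{lemma}\label{lem:moser}
If $\eta_0$ is small enough, there is a diffeomorphism $\Psi$ of $B$ with
\[
\Psi_\sharp\big((1+\tilde g)\ud x\big)=(\Id+v)_\sharp\big((1+g)\ud x\big),\qquad\|\Psi-\Id\|_\infty\le C\eta\sigma .
\]
\end{lemma}
\begin{proof}
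We use the flow of Dacorogna and Moser \cite{DM}. Let $f_t=1+(1-t)g+t\tilde g$, and let $\Phi$ be the time-one map of $\dot x=v(x)/f_t(x)$. Since $\partial_tf_t+\operatorname{div}v=0$, the map $\Phi$ pushes $(1+g)\ud x$ to $(1+\tilde g)\ud x$.

The trajectory from $x$ stays within $C\sigma$ of $x$. As $|\nabla v|\le C\eta$ and $|1/f_t-1|\le C\eta$, its velocity stays within $C\eta\sigma$ of $v(x)$. Hence $\|\Phi-\Id-v\|_\infty\le C\eta\sigma$, and we take $\Psi=(\Id+v)\circ\Phi^{-1}$.
\end{proof}

Now take finitely or countably many blocks, indexed by $j$, with independent signs. Place them in disjoint balls $B_j=\iota_j(B)\subset B$, where $\iota_j(x)=x_j+r_jx$, and define a pair by \eqref{eq:data} with
\begin{equation}\label{eq:assemble}
f=1+\sum_jg_j\circ\iota_j^{-1},\qquad w=\sum_jr_j\,v_j\circ\iota_j^{-1}.
\end{equation}
By \eqref{eq:derivs} and interpolation, there is $c_s>0$, depending on $n$ and $s$, such that the pair belongs to $\cG_s$, and all $\eta_j\le\eta_0$, whenever
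\begin{equation}\label{eq:small}
\sum_j\eta_j\,(r_jh_j)^{-s}\le c_s .
\end{equation}

The following proposition is the main step. Its proof is in Appendix \ref{app:proofs}. It requires no regularity of the maps in the class.

\begin{proposition}\label{prop:texture}
There are $c_1,\eta_0\in(0,\frac12]$, depending only on $n$, with the following property. Assume \eqref{eq:small}, and let $\cT$ be a deterministic class of capacity at most $p$. Choose one block $j$ and put
\[
\rho=c_1r_j^{n+1}a_j,\qquad\theta=c_1r_j^{n+1}\sigma_j .
\]
If $p\log(1/\theta)\le c_1h_j^{-n}$, then (H1) holds outside an event of probability at most $\exp(-c_1h_j^{-n})$.
\end{proposition}

Since $\theta\le\rho$, the conclusion also gives $\delta(\cT)\ge\theta$.

\subsection{Lower bounds for a given class}\label{sec:oneclass}
\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $s>0$. Let $\cT$ have capacity at most $p$ and contain all affine maps. Let $0<h\le c'(p\log p)^{-1/n}$.
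\begin{enumerate}[label=(\roman*)]
\item For every $\lambda\in(0,1)$ there is a pair in $\cG_s$ with $\delta\asymp h^{\max\{1+s,\,2s\}}$ such that every limiting error of $P_\lambda$ over $\cT$ is at least $c\sqrt{\Lambda\delta}$.
\item There is a pair in $\cG_s$ with $\delta\asymp h^{\max\{1+s,\,3s\}}$ such that every limiting error of every monotone loss over $\cT$ is at least $c\,\delta^{2/3}$.
\end{enumerate}
In both cases the translation $\Id+e_1$ has error at most $C\delta$. The constants $c,C$ depend only on $n$. The constant $c'>0$ and those implicit in $\asymp$ depend only on $n$, $s$ and, in (i), $\lambda$.
\end{theorem}
\begin{proof}
Use one block, with $\iota=\Id$. Let $\gamma$ be the exponent of $h$ in the statement, and choose
\[
\sigma=c_3h^\gamma,\qquad
a=\begin{cases}c_2\sqrt{\Lambda\sigma}&\text{in (i)},\\ c_2\,\sigma^{2/3}&\text{in (ii)},\end{cases}
\qquad\eta=\max\Big\{\frac\sigma a,\frac\sigma h\Big\}.
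\]
Here $c_2$ is fixed so that $40c_2^2\le c_1$ and $192c_2^3\le c_1$. By the choice of $\gamma$, both $a$ and $\eta h^{-s}$ tend to zero with $c_3$, uniformly in $h\le\frac1{40}$. So \eqref{eq:small} holds for small $c_3$. Put $\rho=c_1a$ and $\theta=c_1\sigma$.

Let $U=\Psi\circ R+e_1$ and $Q=R+e_1$. Since $R$ pushes $(1+g)\ud x$ to $(1+\tilde g)\ud x$ on $B$, Lemma \ref{lem:moser} gives $U_\sharp\mu=\nu$. Recall that $\sigma\le\eta a$. For small $c_3$ we thus have
\[
\|Q-U\|\le C\eta\sigma\le\theta/10,\qquad\|U-\bar T\|\le a+C\sigma\le2a .
\]
The ray of $Q$ consists of affine maps, so (H2) holds with $b=2a$ for every choice of signs.

With $c_3$ now fixed, $\log(1/\theta)$ is at most a constant multiple of $\log(1/h)$. Hence $p\log(1/\theta)\le c_1h^{-n}$ if $c'$ is small. By Proposition \ref{prop:texture}, (H1) holds for some choice of signs. For this choice,
\[
c_1\sigma\le\delta\le\|\Id+e_1-\bar T\|\le C\sigma .
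\]
In case (i), $10b^2=40c_2^2\Lambda\sigma\le\Lambda\theta$. In case (ii), $48b^2\rho=192c_1c_2^3\sigma^2\le\theta^2$. Proposition \ref{prop:criterion} bounds the limiting errors below by $\rho=c_1a$, which is the claim.
\end{proof}

\begin{remark}
On these pairs, DPOT over the translations alone has error $O_\lambda(\delta)$, by Proposition \ref{prop:linear}. So in case (i), enlarging the class from the translations to $\cT$ raises the error from order $\delta$ to order at least $\sqrt\delta$.
\end{remark}

\begin{remark}
Taking the largest admissible $h$ gives worst-case rates over $\cG_s$, valid for every class of capacity at most $p$ that contains the affine maps. For $s\le1$ and fixed $\lambda$, DPOT cannot beat $(p\log p)^{-(1+s)/(2n)}$. This range includes all the H\"older exponents assumed in \cite{DPOT}. For $s\le\frac12$, no monotone loss can beat $(p\log p)^{-2(1+s)/(3n)}$. Polynomial maps of capacity $O(p)$ have $\delta\lesssim p^{-(1+s)/n}$ on $\cG_s$ (Appendix \ref{app:networks}). By Theorem \ref{thm:upper}, they attain both rates up to the logarithm.
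\end{remark}

\subsection{One pair for all network sizes}\label{sec:allsizes}
We now consider sequences of classes that approximate smooth maps at the usual rates. The following assumption holds for ReLU networks with $p$ parameters and depth $\log^2p$, and for polynomials (Appendix \ref{app:networks}).

\begin{assumption}\label{ass:sequence}
For all large integers $p$, the class $\cT_p$ is a cone of capacity at most $p(\log p)^{C_0}$. For every integer $k\ge1$ there is $C_k$ such that, for all large $p$ and all $u\in C^k(\R^n;\R^n)$,
\[
\inf_{T\in\cT_p}\|T-\Id-u\|_{L^2(B)}\le(\log p)^{C_k}\,p^{-k/n}\,\|u\|_{C^k}.
\]
\end{assumption}

\begin{theorem}\label{thm:fixed}
Let $n\ge2$, $s>0$ and $q\in\{\frac12,\frac23\}$, and put $\gamma=\max\{1+s,\,s/(1-q)\}$. Under Assumption \ref{ass:sequence} there is a pair in $\cG_s$ such that, as $p\to\infty$,
\[
\delta(\cT_p)=p^{-\gamma/n+o(1)}
\]
and the following holds.
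\begin{enumerate}[label=(\roman*)]
\item If $q=\frac12$, then for each fixed $\lambda\in(0,1)$ all limiting errors of $P_\lambda$ over $\cT_p$ are $p^{-\gamma/(2n)+o(1)}$.
\item If $q=\frac23$, then all limiting errors of all monotone losses over $\cT_p$ are at least $p^{-2\gamma/(3n)+o(1)}$, with $o(1)$ independent of the loss. The loss $P_\star$ attains this rate.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof, constants may also depend on $s$ and on the sequence of classes. For $j\ge j_0$ use one block with
\[
x_j=\frac{e_1}{j},\quad r_j=\frac1{4j^2},\quad h_j=2^{-j},\quad\sigma_j=2^{-\gamma j-4j^{2/3}},\quad a_j=\sigma_j^{\,q}\,2^{-j^{2/3}} .
\]
The balls $B_j$ are disjoint. The contrast satisfies $\eta_j=\sigma_j/\min\{a_j,h_j\}\le2^{-sj-j^{2/3}/3}$, so \eqref{eq:small} holds for large $j_0$.

Given $p$, put $N=n^{-1}\log_2p$, $j_-=\lfloor N-\sqrt N\rfloor$ and $j_+=\lceil N+\sqrt N\rceil$. Let $\rho,\theta$ be the numbers of Proposition \ref{prop:texture} for the block $j_+$. With $\Gamma=\gamma+4$ we have $\sigma_j\le2^\Gamma\sigma_{j+1}$. Hence, for large $p$,
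\begin{equation}\label{eq:scales}
\theta=p^{-\gamma/n+o(1)},\qquad\rho=p^{-q\gamma/n+o(1)},\qquad\sigma_{j_-}\le2^{3\Gamma\sqrt N}\theta .
\end{equation}

\emph{Condition (H1).} Since $h_{j_+}^{-n}\ge2^{n\sqrt N}p$, the capacity condition of Proposition \ref{prop:texture} holds for large $p$. The failure probabilities are at most $e^{-c_1p}$. By the Borel--Cantelli lemma, almost every choice of signs satisfies (H1) for all large $p$. Fix such a choice.

\emph{Two smooth maps.} Let $\omega:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\frac34]$ and to $0$ on $[\frac78,\infty)$. Let $S_j$ rotate each point $x$ by the angle $a_j\omega(|x|)$ in the first two coordinates. Then $S_j$ preserves Lebesgue measure, it pushes $(1+g_j)\ud x$ to $(1+\tilde g_j)\ud x$, and $\|S_j-\Id\|_{C^k}\le C_ka_j$.

Define maps $H_0,H_1,U$ that agree with $\bar T$ outside $\bigcup_{j>j_-}B_j$. On each $B_j$ with $j>j_-$, set
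\[
H_0=\Id+e_1,\qquad H_1=\iota_j\circ S_j\circ\iota_j^{-1}+e_1,\qquad U=\iota_j\circ\Psi_j\circ S_j\circ\iota_j^{-1}+e_1 .
\]
Fix an integer $k>3\Gamma$. The sequence $\sigma_j2^{kj}$ is increasing and at least $1$. By \eqref{eq:derivs}, both $H=H_0$ and $H=H_1$ satisfy
\[
\|H-\Id\|_{C^k}\le C+C\sum_{j\le j_-}j^{2k}\sigma_j2^{kj}+C\sum_{j>j_-}j^{2k}a_j\le N^C\sigma_{j_-}2^{kj_-}.
\]
By Assumption \ref{ass:sequence} and \eqref{eq:scales}, the distance from either map to $\cT_p$ is at most
\[
N^C\sigma_{j_-}2^{-k\sqrt N}\le N^C2^{(3\Gamma-k)\sqrt N}\theta=o(\theta).
\]
Since $\|H_0-\bar T\|\le C\sigma_{j_-}$, we obtain $\theta\le\delta(\cT_p)\le C\sigma_{j_-}$. By \eqref{eq:scales}, this is the stated rate for $\delta(\cT_p)$.

\emph{Condition (H2).} Lemma \ref{lem:moser}, applied in each ball, gives $U_\sharp\mu=\nu$ and
\[
\|U-H_1\|\le C\sup_{j>j_-}\eta_j\sigma_j\le C2^{-sj_-}\sigma_{j_-}=o(\theta),\qquad\|U-\bar T\|\le Ca_{j_-}.
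\]
So for large $p$, (H2) holds with $b=Ca_{j_-}$ and with $Q\in\cT_p$ an approximation of $H_1$.

\emph{Conclusion.} Note that $j_-^{2/3}/\sqrt N\to\infty$. If $q=\frac12$, then \eqref{eq:scales} gives
\[
b^2\le C\sigma_{j_-}2^{-2j_-^{2/3}}=o(\theta).
\]
If $q=\frac23$, then $\rho\le a_{j_-}$ gives
\[
b^2\rho\le C\sigma_{j_-}^22^{-3j_-^{2/3}}=o(\theta^2).
\]
In both cases Proposition \ref{prop:criterion} gives the lower bound $\rho$ for large $p$. The upper bounds follow from Theorem \ref{thm:upper}.
\end{proof}

The law of the random pair depends only on $n$, $s$ and $q$. One pair therefore works for any countable family of sequences satisfying Assumption \ref{ass:sequence}.

\section{Conclusion and future work}\label{sec:conclusion}
Consider regular data in dimension $n\ge2$, and any cone of finite capacity that contains the affine maps. In the worst case, the population DPOT loss with fixed $\lambda$ turns an approximation error $\delta$ into an error $\delta^{1/2}$. The best monotone function of its two terms gives $\delta^{2/3}$, and $(A+D)^2+D^2$ achieves this without tuning. Exponent $1$ can be reached with further information, such as a convexity constraint or the Monge gap.

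The exponents of $\delta$ are sharp for every $s$. In terms of the capacity $p$, however, our worst-case upper and lower rates match only for $s\le1$ in the case of DPOT, and only for $s\le\frac12$ in the case of general monotone losses. The remaining ranges are open. We also make no claim about finite batches or about gradient descent, and the practical behaviour of $P_\star$ remains to be tested.

\appendix
\section{Supplementary results and proofs}\label{app:proofs}
Setting signed bumps against a class of small capacity is a classical device for lower bounds on approximation \cite{MR}. Here we compare measures instead of maps, and the same signs occur in the source and in the target. A map can therefore copy the texture without encoding it, as $R$ does. We must show that maps which stay close to the identity, relative to the angle $a$, cannot do so.

\subsection{A fixed map cannot copy the texture}
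For a finite signed measure $\pi$ on $\R^n$, let $\|\pi\|_*$ be the supremum of $\int\zeta\ud\pi$ over $1$-Lipschitz functions $\zeta$ that vanish outside $B$.

We use McDiarmid's inequality \cite{McD}. If a function of independent variables changes by at most $d_i$ when the $i$-th variable changes, then it falls at least $y$ below its mean with probability at most $\exp(-2y^2/\sum_id_i^2)$.

\begin{lemma}\label{lem:key}
There is $\kappa\in(0,1]$, depending only on $n$, with the following property. Consider a block \eqref{eq:block}, a deterministic finite signed measure $\pi_0$, and a deterministic measurable map $V:B\to\R^n$ with $\int_B|V-\Id|\ud x\le\kappa a$. Then
\[
\mathbb P\Big(\big\|\tilde g\ud x-V_\sharp(g\ud x)-\pi_0\big\|_*\le\kappa\sigma\Big)\le\exp(-\kappa h^{-n}).
\]
\end{lemma}
\begin{proof}
Put $\ell=\min\{a,h\}$ and $K_i=B(z_i,h)$. The constants $c,C$ below do not depend on $\kappa$. The balls $K_i$ are disjoint, so at least half of the indices satisfy
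\begin{equation}\label{eq:good}
\int_{K_i}|V-\Id|\ud x\le\frac{2\kappa a}{m}\le C\kappa ah^n .
\end{equation}
Call these indices good.

\emph{Test functions.} Define
\[
\zeta_i=\begin{cases}h\,\tilde\varphi_i,&a\ge12h,\\ h^2a^{-1}(\tilde\varphi_i-\varphi_i),&a<12h.\end{cases}
\]
In both cases $|\zeta_i|\le Ch$ and $|\nabla\zeta_i|\le C$. The support of $\zeta_i$ lies in $B(Rz_i,13h)$, and these balls are disjoint and contained in $B$. Every sum $\sum_i\pm\zeta_i$ is therefore $C$-Lipschitz and bounded by $Ch$. It follows that
\begin{equation}\label{eq:tests}
\sum_i\Big|\int\zeta_i\ud\pi\Big|\le C\|\pi\|_*,\qquad\sum_i|\zeta_i(y)-\zeta_i(y')|\le C\min\{|y-y'|,h\}.
\end{equation}
For $\pi=\tilde g\ud x-V_\sharp(g\ud x)-\pi_0$, the identity $\tilde\varphi_j=\varphi_j\circ R^{-1}$ gives
\begin{equation}\label{eq:matrix}
\int\zeta_i\ud\pi=\eta\sum_jM_{ij}\xi_j-\int\zeta_i\ud\pi_0,\qquad M_{ij}=\int(\zeta_i\circ R-\zeta_i\circ V)\,\varphi_j\ud x .
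\end{equation}

\emph{Diagonal entries.} We claim that, for small $\kappa$,
\begin{equation}\label{eq:diag}
M_{ii}\ge ch^n\ell\qquad\text{for every good }i.
\end{equation}
Suppose first that $a\ge12h$. If $x\in K_i$ and $\zeta_i(V(x))\ne0$, then \eqref{eq:shift} gives $|V(x)-x|\ge a/3-2h\ge a/6$. By \eqref{eq:good}, such points $x$ have total volume at most $C\kappa h^n$. Hence
\[
M_{ii}=h\int\tilde\varphi_i^{\,2}-\int(\zeta_i\circ V)\varphi_i\ge\big(\|\varphi\|_{L^2}^2-C\kappa\big)h^{n+1}.
\]
Suppose next that $a<12h$. We have $\|\varphi(\cdot-y)-\varphi\|_{L^2}\ge c|y|$ for $|y|\le12$. Indeed, the left side divided by $|y|$ is continuous and positive for $y\ne0$, and it tends to $\|\partial_1\varphi\|_{L^2}>0$ as $y\to0$. By \eqref{eq:shift} and \eqref{eq:good},
\[
M_{ii}=\frac{h^2}a\int(\tilde\varphi_i-\varphi_i)^2+\int(\zeta_i-\zeta_i\circ V)\varphi_i\ge(c-C\kappa)\,ah^n .
\]
This proves \eqref{eq:diag}.

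\emph{Row and column sums.} We have $|Rx-x|\le a$ on $B$. For good $j$, \eqref{eq:tests} and \eqref{eq:good} thus give
\[
\sum_i|M_{ij}|\le C\int_{K_j}\min\{a+|V-\Id|,\,h\}\ud x\le Ch^n\ell .
\]
By averaging, at least half of the good indices $i$ also satisfy $\sum_{j\text{ good}}|M_{ij}|\le2Ch^n\ell$. Let $J$ be the set of these indices. It is deterministic, and $|J|\ge m/4$.

\emph{Concentration.} Condition on the signs outside $J$, and let $\mathsf p$ be the conditional probability of the event in the lemma. Let $\xi'$ be obtained from $\xi$ by resampling the signs in $J$, and put $u=(\xi-\xi')/2$. With probability $\mathsf p^2$, both $\xi$ and $\xi'$ belong to the event. In that case, subtracting the two instances of \eqref{eq:matrix} removes $\pi_0$, and \eqref{eq:tests} gives
\[
u^{\top}Mu\le\sum_{i\in J}|(Mu)_i|\le C\kappa\sigma/\eta=C\kappa\ell .
\]
On the other hand, the $u_i$ with $i\in J$ are independent and centred, with variance $\frac12$. By \eqref{eq:diag},
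\[
\E\,u^\top Mu=\tfrac12\sum_{i\in J}M_{ii}\ge c\ell .
\]
Changing one $u_i$ changes $u^\top Mu$ by at most $Ch^n\ell$, and $|J|\le Ch^{-n}$. For small $\kappa$, McDiarmid's inequality gives $\mathsf p^2\le\exp(-ch^{-n})$. Decreasing $\kappa$ once more proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:texture}}
We drop the index $j$ from $\iota_j$, from $r_j$ and from the data of the chosen block. By the capacity bound and a discretization of $t$, there is a deterministic set $\mathcal N$ of at most $\theta^{-p-1}\le\exp(2c_1h^{-n})$ maps with the following property. For every $T\in\cT$ and $t\in[0,1]$, some $V\in\mathcal N$ satisfies
\begin{equation}\label{eq:net}
\|\Pi\circ T-(1-t)e_1-V\|_{L^1(B)}\le C\theta .
\end{equation}

Suppose that (H1) fails. Then there are $T\in\cT$ and $t\in[0,2\rho]$ with $\|T-\bar T\|\le\rho$ and $W_2(T_\sharp\mu,\nu_t)<\theta$. The map $\Pi$ is $1$-Lipschitz, and it fixes the supports of $\nu$ and $\nu_t$. So both inequalities also hold for $\Pi\circ T$. Choose $V$ as in \eqref{eq:net}, and put $\hat V=\iota^{-1}\circ V\circ\iota$. We show that $\hat V$ meets the hypothesis of Lemma \ref{lem:key} and that the event of that lemma occurs.

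On $B_j$ we have $|w|\le Cr\sigma\le Cr\eta a$. Hence
\[
\int_{B_j}|V-\Id|\ud x\le C\big(\theta+\rho+r^{n+1}\eta a\big)\le C(c_1+\eta_0)\,r^{n+1}a .
\]
For small $c_1$ and $\eta_0$, rescaling gives $\int_B|\hat V-\Id|\ud x\le\kappa a$.

Now let $\zeta$ be $1$-Lipschitz and vanish outside $B_j$. The translate of $\nu_t$ by $-(1-t)e_1$ is $(\Id+(1-t)w)_\sharp\mu$. By \eqref{eq:net} and $W_1\le W_2$,
\[
\Big|\int_B\zeta(V(x))f\ud x-\int_B\zeta\big(x+(1-t)w(x)\big)f\ud x\Big|\le C\theta .
\]
The maps $\Id+(1-t)w$ and $\Id+w$ preserve $B_j$ and its complement. Thus
\[
\Big|\int_B\zeta\big(x+(1-t)w(x)\big)f\ud x-\int_{B_j}\zeta\big(x+w(x)\big)f\ud x\Big|\le Ct\,r^{n+1}\sigma .
\]
Finally, by Lemma \ref{lem:moser},
\[
\Big|\int_{B_j}\zeta\big(x+w(x)\big)f\ud x-\int_{B_j}\zeta\,(1+\tilde g\circ\iota^{-1})\ud x\Big|\le C\eta\,r^{n+1}\sigma .
\]
Since $t\le2c_1$, the three right-hand sides add up to at most $C(c_1+\eta_0)r^{n+1}\sigma$. For small $c_1$ and $\eta_0$, rescaling gives
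\[
\big\|\tilde g\ud x-\hat V_\sharp(g\ud x)-\pi_0\big\|_*\le\kappa\sigma,
\]
where
\[
\pi_0=r^{-n}(\iota^{-1}\circ V)_\sharp\big((f-g\circ\iota^{-1})\,1_B\ud x\big)-1_B\ud x .
\]

The measure $\pi_0$ depends only on $V$ and on the signs of the other blocks. Condition on those signs, and apply Lemma \ref{lem:key} to each $V\in\mathcal N$ with $\int_B|\hat V-\Id|\ud x\le\kappa a$. If $c_1\le\kappa/3$, the union of the resulting events has probability at most
\[
\exp\big((2c_1-\kappa)h^{-n}\big)\le\exp(-c_1h^{-n}).
\]
Outside this union, (H1) holds. \qed

\section{Details of the network classes}\label{app:networks}
Haussler \cite{Haussler} proved that a $[0,1]$-valued class of pseudo-dimension $d$ has $\varepsilon$-covering number at most $e(d+1)(2e/\varepsilon)^d$ in $L^1$ of any probability measure. Adding a fixed function and clipping do not increase the pseudo-dimension. So a class of maps whose coordinates have pseudo-dimension at most $d$ has capacity $O(d)$.

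\paragraph{ReLU networks}
Consider a ReLU network on a fixed acyclic graph, with skip connections allowed, $p$ real parameters and depth $\ell$. Each output has pseudo-dimension $O(p\ell\log p)$ \cite{BHLM}. Theorem \ref{thm:lower} therefore applies to any such architecture that can represent all affine maps, with no bound on the weights.

Let $\cT_p$ consist of the maps $\Id+u$, where $u$ is any ReLU network with linear outputs, at most $p$ parameters and depth at most $\log^2p$. This class is a cone. There are $e^{O(p\log p)}$ possible graphs, so its capacity is $O(p\log^3p)$.

By \cite[Theorem 1]{Yar}, every function in the unit ball of $W^{k,\infty}$ of a cube can be approximated uniformly within $\varepsilon\le\frac12$ by a network of depth $O(\log(1/\varepsilon))$ with $O(\varepsilon^{-n/k}\log(1/\varepsilon))$ parameters. The constants depend on $n$, $k$ and the cube. Applying this to each coordinate verifies Assumption \ref{ass:sequence}.

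\paragraph{Polynomials}
The polynomial maps of degree at most $p^{1/n}$ form a cone that contains the affine maps. Each coordinate ranges over a linear space of dimension $O(p)$, so the capacity is $O(p)$. By Jackson's theorem, for every $r>0$ they approximate $\Id+u$ uniformly on $B$ within $C_r\,p^{-r/n}\|u\|_{C^r}$. This verifies Assumption \ref{ass:sequence}, and it gives $\delta\lesssim p^{-(1+s)/n}$ on $\cG_s$.

\end{document}
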